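\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bb}{\overline{b}}

\begin{document}

\title{Linear Asymptotes of the Variance Curves of Single-Server Outputs,\\ and a Conjecture of Daley}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variance of the number of departures from a single-server queue during $(0,t]$. Hautphenne, Kerner, Nazarathy and Taylor computed the y-intercept of its linear asymptote for the stable M/G/1 queue, assuming that the asymptote exists. We remove this assumption and extend the result to renewal arrivals. In a stationary GI/G/1 queue with non-lattice inter-arrival times and a finite third service moment, the difference between the output and input variance curves converges. Under first-come first-served (FCFS) service we give the limit as an explicit series.

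For the stationary FCFS M/G/1 queue we show that the third moment is also necessary for this convergence. We also prove Daley's 1975 conjecture that its output has the variance curve of a Poisson process only if service times are exponential.

For FCFS M/G/1 queues with spread-out service times, we find the y-intercept in overload, given three service moments. At critical load we expand the curve up to $o(1)$, given four service moments and an initial queue length of finite variance. Contrary to two conjectures of Hautphenne et al., the overloaded M/D/1 queue started empty has no linear asymptote, while some critically loaded queues have one.
\end{abstract}

\section{Introduction}

The output of one service station is often the input of another, and so its variability matters. Let $A(t)$ and $D(t)$ count the arrivals and departures of a queue during $(0,t]$, and let $Q(t)$ be the number of customers present at time $t$. A basic description of the output is its \emph{variance curve} $v(t):=\Var(D(t))$. By Burke's theorem \cite{Burke}, a stationary M/M/1 queue with arrival rate $\lambda$ has $v(t)=\lambda t$. For other models one looks for a linear asymptote,
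\begin{equation}\label{eq:asym}
v(t)=\overline v\,t+\bb+o(1),\qquad t\to\infty .
\end{equation}
Following \cite{HKNT}, we call $\bb$ the \emph{y-intercept}, and write $\bb_e$, $\bb_0$ and $\bb_\theta$ for stationary, empty and general initial conditions.

The prototype is a renewal process with rate $\alpha$, squared coefficient of variation $c^2$ and finite skewness $\gamma$. Its variance curve is
\begin{equation}\label{eq:ren}
\alpha c^2t+o(1)+\begin{cases}
\frac16+\frac12c^4-\frac13\gamma c^3,&\text{stationary, non-lattice case},\\[2pt]
\frac1{12}+\frac54c^4-\frac23\gamma c^3,&\text{ordinary, spread-out case};
\end{cases}
\end{equation}
see \cite{Cox,Daley11,Smith}.\footnote{The two cases are interchanged in equation (2) of \cite{HKNT}. All numbered references to \cite{HKNT} are to its arXiv version.} A distribution is \emph{spread out} if one of its convolution powers has a non-zero absolutely continuous part.

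Now consider a queue whose service times are strictly positive, with distribution $G$, moments $g_k$, rate $\mu:=1/g_1$, squared coefficient of variation $c^2$ and skewness $\gamma$. Put $\rho:=\lambda/\mu$. Hautphenne, Kerner, Nazarathy and Taylor \cite[Proposition 6]{HKNT} considered the stationary FCFS M/G/1 queue with $g_3<\infty$. They showed that \emph{if} \eqref{eq:asym} holds, then
\begin{equation}\label{eq:HKNT}
\bb_e=\frac{(3c^4-4\gamma c^3+6c^2-1)\rho^3+(4\gamma c^3-12c^2+4)\rho^2+(6c^2-6)\rho}{6}\,\frac{\rho}{(1-\rho)^2}.
\end{equation}
Their Conjecture 1 states that \eqref{eq:asym} holds whenever $\rho\ne1$, $g_3<\infty$ and $\Var(Q(0))<\infty$. They also conjectured that it fails when $\rho=1$, and asked for $\bb_\theta$ when $\rho>1$. Finally, they examined, and left open, the conjecture of Daley \cite{Daley75} that a stationary M/G/1 queue with $v(t)\equiv\lambda t$ must be M/M/1.

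The other work that we know of does not answer these questions. Daley \cite{Daley11} showed that the admitted input and the output of a stationary queue have the same asymptotic variance rate, and proved \eqref{eq:asym} for M/M/$k$/$K$ queues. Second order terms are known for renewal-reward processes \cite{BS,PNT}, but there the reward for a cycle is paid in one lump, whereas the y-intercept of a queue depends on the timing of departures within a cycle. Busy cycles were applied to the M/G/1 intercept in the manuscript \cite{KN}, which carries a warning that it contains a major flaw. Heavy-traffic limits of the curve are obtained in \cite{GW,WY}. At $\rho=1$, the leading term is known for GI/G/1 queues \cite{AMNW,NP}, where it exhibits the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs). Further terms are known for the M/M/1 queue \cite{AMNW}.

Our results are as follows.
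\begin{description}
\item[Stationary GI/G/1 queues.] If the inter-arrival times are non-lattice and $g_3<\infty$, then $v(t)-\Var(A(t))$ converges, and we identify the limit (Theorem~\ref{thm:GG1}). The inter-arrival times need only a finite mean. The scheduling policy may be any admissible one, as defined in Section~\ref{sec:GG1}. In particular, \eqref{eq:HKNT} holds without assuming \eqref{eq:asym}.

\item[Stable M/G/1 queues.] We prove the case $\rho<1$ of Conjecture 1 of \cite{HKNT} for admissible policies, when the initial queue length and workload have finite variances (Theorem~\ref{thm:init}). For the stationary FCFS queue we prove Daley's conjecture, with no moment condition beyond $\rho<1$ (Theorem~\ref{thm:Daley}). We also show that for this queue $v(t)-\lambda t$ is unbounded if $g_3=\infty$ (Theorem~\ref{thm:nec}).

\item[Overloaded and critical FCFS M/G/1 queues.] Let $G$ be spread out. For $\rho>1$ and $g_3<\infty$ we prove \eqref{eq:asym} and find $\bb_\theta$ (Theorem~\ref{thm:over}). Conjecture 1 fails for deterministic service (Proposition~\ref{prop:MD1}). For $\rho=1$, $g_4<\infty$ and $\Var(Q(0))<\infty$ we find the $\sqrt t$ term and the constant term (Theorem~\ref{thm:crit}). In this case, with $\mu=1$, a linear asymptote exists exactly when $g_3(1+g_2)=3g_2^3$.
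\end{description}

Sections \ref{sec:GG1}, \ref{sec:MG1} and \ref{sec:unstable} treat these three groups of results in turn. Section~\ref{sec:conc} lists what remains open. Standard facts on queues and renewal processes that we use without comment can be found in \cite{Asm}.

\section{The GI/G/1 Queue}\label{sec:GG1}

Let the inter-arrival times be i.i.d., strictly positive and non-lattice, with mean $1/\lambda$, and let $\rho<1$. Call a policy \emph{admissible} if it is work-conserving, uses no information about future arrivals, and applies the same rule in every busy period with no memory of earlier ones. The rule may be randomized, pre-emptive or based on job sizes. Note also that every work-conserving non-pre-emptive policy that ignores job sizes gives $(Q,D)$ the same law as FCFS.

\subsection{GI/G/1 queue: Busy cycles}

Start a cycle at time $0$. Customer $m\ge0$ arrives at time $\tau_m$, with $\tau_0=0$, and leaves at time $\delta_m=\tau_m+T_m$. Let $V_n$ be the sum of the service times of customers $0,\dots,n-1$. The number served in the cycle, the busy period and the cycle length are
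\[
\nu:=\inf\{n\ge1:V_n\le\tau_n\},\qquad B:=V_\nu,\qquad C:=\tau_\nu .
\]
They do not depend on the policy. For $m<\nu$ we have $0\le\tau_m\le\delta_m\le B\le C$.

\begin{lemma}\label{lem:cycle}
If $g_3<\infty$, then $\E[\nu^3]$, $\E[B^3]$ and $\E[\nu(1+B)(\nu+C)]$ are finite, $\E[C]=\E[\nu]/\lambda$, and $C$ is non-lattice.
\end{lemma}
\begin{proof}
For a random walk with positive drift, the first passage time above zero has a finite third moment if the negative part of a step has one \cite[Theorem III.3.1]{Gut}. A stopped sum has a finite third moment if its steps and the stopping time do \cite[Theorem I.5.2]{Gut}. These facts cover $\nu$ and $B$, and Wald's identity gives $\E[C]$.

Next, $C\le B+(\tau_\nu-\tau_{\nu-1})$, and $\tau_n-\tau_{n-1}$ is independent of $(V_n,\mathbf 1_{\{\nu\ge n\}})$. The mixed moment is therefore finite by H\"older's inequality and the bound
\[
\E[\nu(1+B)(\tau_\nu-\tau_{\nu-1})]\le\sum_{n\ge1}\E[n(1+V_n)(\tau_n-\tau_{n-1});\nu\ge n]\le\lambda^{-1}\E[\nu^2(1+B)].
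\]

If $C$ had span $d>0$, the probability that a cycle starts at time $kd$ would tend to $d/\E[C]$ as $k\to\infty$. But Blackwell's theorem shows that the probability of an arrival at time $kd$ tends to $0$.
\end{proof}

For quantities $X_m$ attached to the customers of a cycle, write
\[
\langle X_m\rangle:=\frac1{\E[\nu]}\,\E\Big[\sum_{m=0}^{\nu-1}X_m\Big].
\]
This is the expectation for a typical customer in steady state. Put $\tilde T_m:=T_m-\langle T_m\rangle$ and $\tilde\tau_n:=\tau_n-n/\lambda$.

\subsection{GI/G/1 queue: The stationary case}

\begin{theorem}\label{thm:GG1}
Consider a stationary GI/G/1 queue with $\rho<1$, non-lattice inter-arrival times, $g_3<\infty$ and an admissible policy. Then $v(t)=\Var(A(t))+\beta+o(1)$, where $\beta$ is the finite constant
\begin{equation}\label{eq:beta}
\beta=2\lambda^2\big\langle \tilde T_m(\tilde T_m+2\tilde\tau_m-\tilde\tau_\nu)\big\rangle-4\lambda\Big\langle\sum_{n=m+1}^{\nu-1}(\delta_m-\delta_n)^+\Big\rangle .
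\end{equation}
Under FCFS,
\begin{equation}\label{eq:spitzer}
\beta=2\rho^2c^2+2\lambda^2\sum_{n=1}^\infty\frac1n\,\E\Big[\Big(V_n-\frac n\lambda\Big)(V_n-\tau_n)^+\Big],
\end{equation}
and the series converges absolutely.
\end{theorem}
\begin{proof}
Since $\E[D(t)]=\E[A(t)]=\lambda t$, it suffices to compare second moments. Let $R$ be the renewal function of the cycle lengths, including the renewal at $0$, with $R=0$ on $(-\infty,0)$. Put $\Lambda(y):=\int_{-\infty}^yR(x)\,dx$. Primes will denote an independent copy of the cycle.

Two points at distance $y$ both lie in $(0,t]$ for a set of shifts of measure $(t-y)^+$. Cycles start at rate $1/\E[C]$. Counting separately the pairs of departures in the same cycle and in different cycles, Campbell's formula gives
\begin{equation}\label{eq:pairs}
\E[C]\,\E[D(t)^2]=\E\sum_{m,n<\nu}(t-|\delta_n-\delta_m|)^++2\,\E\sum_{m<\nu,\,n<\nu'}\Lambda\big(t-(C-\delta_m+\delta'_n)\big).
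\end{equation}
The same formula holds for $A(t)$ with $\tau$ in place of $\delta$. All terms are finite, and we subtract the two formulas.

\emph{Pairs in the same cycle.} The difference of the first sums is bounded by $\nu^2B$ in absolute value. For $t\ge B$ it equals
\[
\sum_{m,n<\nu}\big(|\tau_n-\tau_m|-|\delta_n-\delta_m|\big)=-2\sum_{m<\nu}\tilde T_m(2m-\nu+1)-4\sum_{m<n<\nu}(\delta_m-\delta_n)^+ .
\]
Since $\langle\tilde T_m\rangle=0$, the contribution of these pairs to $v(t)-\Var(A(t))$ tends to
\begin{equation}\label{eq:same}
-2\lambda\langle\tilde T_m(2m-\nu)\rangle-4\lambda\Big\langle\sum_{n=m+1}^{\nu-1}(\delta_m-\delta_n)^+\Big\rangle .
\end{equation}

\emph{Pairs in different cycles.} For $m<\nu$ and $n<\nu'$ put $x:=C-\tau_m+\tau_n'$ and $d:=\tilde T_n'-\tilde T_m$. Both $x$ and $x+d$ lie in $[0,C+B']$, and $|d|\le B+B'$. By symmetry $\E\sum_{m,n}d=0$, so we may add $d\,R(t)$ to each term:
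\[
\E\sum_{m,n}\big(\Lambda(t-x-d)-\Lambda(t-x)\big)=\E\sum_{m,n}\int_x^{x+d}\big(R(t)-R(t-y)\big)\,dy .
\]
The integrand is $O(1+y)$ uniformly in $t$, and it tends to $y/\E[C]$ by Blackwell's theorem. The sum is thus dominated by a multiple of $\nu\nu'(B+B')(1+C+B')$, which is integrable by Lemma~\ref{lem:cycle}. The contribution of these pairs therefore tends to
\begin{equation}\label{eq:diff}
\frac1{\E[C]^2}\,\E\sum_{m,n}(d^2+2xd)=2\lambda^2\langle\tilde T_m^2\rangle+2\lambda^2\langle\tilde T_m(2\tau_m-C)\rangle .
\end{equation}
Here we used the independence of the two cycles and $\langle\tilde T_m\rangle=0$. The sum of \eqref{eq:same} and \eqref{eq:diff} is \eqref{eq:beta}.

\emph{FCFS.} The last term of \eqref{eq:beta} now vanishes. For $m<\nu$, $T_m$ is the waiting time $V_m-\tau_m$ plus an independent service time. Hence $\tilde T_m\mathbf 1_{\{\nu>m\}}$ is determined by $\tau_1,\dots,\tau_m$ and the service times. Wald's identity, applied conditionally on these, gives $\langle\tilde T_m(\tilde\tau_\nu-\tilde\tau_m)\rangle=0$. It follows that
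\[
\beta=2\lambda^2\langle\tilde T_m(\tilde T_m+\tilde\tau_m)\rangle=2\rho^2c^2+2\lambda^2\kappa,
\]
where $\kappa$ is the covariance under $\langle\cdot\rangle$ of the two coordinates of $Z_m:=(V_m-\tau_m,\,V_m-m/\lambda)$.

The Spitzer--Baxter identity for the planar random walk $\{Z_n\}$ (see \cite{Kingman} for its use with busy periods) states that, for $0<r<1$ and $\xi\in\mathbb R^2$,
\[
\E\sum_{m<\nu}r^me^{i\xi\cdot Z_m}=\exp\Big(\sum_{n\ge1}\frac{r^n}n\,\E[e^{i\xi\cdot Z_n};V_n>\tau_n]\Big).
\]
Let $r\uparrow1$ and divide by the value at $\xi=0$, which is $\E[\nu]$. We see that the law of $Z_m$ under $\langle\cdot\rangle$ is compound Poisson, with L\'evy measure $\sum_nn^{-1}\Prob(Z_n\in\cdot\,,V_n>\tau_n)$. This law has finite second moments because $\E[\nu(B+\nu)^2]<\infty$. Hence so does the L\'evy measure, and $\kappa$ is the integral of the product of the coordinates against it. This is \eqref{eq:spitzer}.
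\end{proof}

\noindent Two consequences are immediate.
\begin{itemize}
\item For Poisson arrivals, \eqref{eq:asym} holds with $\overline v=\lambda$ and $\bb_e=\beta$, even if $G$ is lattice. Under FCFS this verifies the hypothesis of \cite[Proposition 6]{HKNT}, so \eqref{eq:spitzer} sums to \eqref{eq:HKNT}.
\item Suppose the inter-arrival times have a finite third moment, with squared coefficient of variation $c_a^2$ and skewness $\gamma_a$. By \eqref{eq:ren}, the output then has a linear asymptote with
\[
\overline v=\lambda c_a^2,\qquad \bb_e=\tfrac16+\tfrac12c_a^4-\tfrac13\gamma_ac_a^3+\beta .
\]
\end{itemize}

\section{The Stable M/G/1 Queue}\label{sec:MG1}

From now on arrivals are Poisson. The Laplace--Stieltjes transform (LST) of a function $F$ on $[0,\infty)$ is $F^*(s):=s\int_0^\infty e^{-st}F(t)\,dt$. Let $G_e$ be the equilibrium distribution of $G$, so that $G_e^*(s)=\mu(1-G^*(s))/s$. Let $\Gamma$ be the LST of the busy period, and put
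\[
\psi(x):=x-\lambda(1-G^*(x)),\qquad \Phi(s):=s+\lambda(1-\Gamma(s)).
\]
For every value of $\rho$ we have $\Gamma(s)=G^*(\Phi(s))$ and $\psi(\Phi(s))=s$. Moreover, $e^{-w\Phi(s)}$ is the LST of the (possibly defective) time needed to empty the system from workload $w$.

\subsection{M/G/1 queue: Arbitrary initial conditions}

Let $W(0)$ be the initial workload. Let $\sigma_\pi^2$ be the stationary variance of the queue length under the policy in use.

\begin{theorem}\label{thm:init}
Consider an M/G/1 queue with $\rho<1$, $g_3<\infty$ and an admissible policy. Suppose that the initial state is independent of the subsequent input, and that $\E[Q(0)^2+W(0)^2]<\infty$. Then, with $\bb_e=\beta$ from \eqref{eq:beta},
\[
v(t)=\lambda t+\Var(Q(0))-\sigma_\pi^2+\bb_e+o(1).
\]
Moreover, $\Var(Q(t))\to\sigma_\pi^2$, $\Cov(Q(0),Q(t))\to0$ and $\Cov(A(t),Q(t))\to\sigma_\pi^2-\bb_e/2$.
\end{theorem}
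\begin{proof}
Put $M(t):=A(t)-\lambda t$. Since $D(t)=A(t)+Q(0)-Q(t)$,
\begin{equation}\label{eq:flow}
v(t)-\lambda t=\Var(Q(0))+\Var(Q(t))-2\Cov(Q(0),Q(t))-2\,\E[M(t)Q(t)].
\end{equation}
Let $\sigma\ge0$ be the first time at which the system is empty. Given $W(0)$, the variables $\sigma-W(0)$ and $A(\sigma)$ are sums of a Poisson$(\lambda W(0))$ number of independent copies of $B$ and $\nu$ respectively. Hence $Q(0)+A(\sigma)+\lambda\sigma$ is square integrable, and $\E[M(\sigma)]=0$ by Wald's identity. The former variable bounds $Q(t)$ and $|M(t)|$ for $t<\sigma$.

For the system started empty, let $m_j(t):=\E[Q(t)^j]$ for $j=1,2$, and let $r(t):=\E[M(t)Q(t)]$. Set these locally bounded functions to zero for $t<0$. Regeneration at $\sigma$, together with dominated convergence on $\{\sigma>t\}$, gives
\begin{equation}\label{eq:regen}
\begin{aligned}
\E[Q(t)^j]&=\E[m_j(t-\sigma)]+o(1),\\
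\E[Q(0)Q(t)]&=\E[Q(0)m_1(t-\sigma)]+o(1),\\
\E[M(t)Q(t)]&=\E[r(t-\sigma)]+\E[M(\sigma)m_1(t-\sigma)]+o(1).
\end{aligned}
\end{equation}

We first apply this to the stationary system. It satisfies the hypotheses, because $\E[Q(0)^2+W(0)^2]\le\E[B(\nu^2+B^2)]/\E[C]$. By the Pollaczek--Khinchine formula,
\[
\frac1{\E[e^{-s\sigma}]}=\frac{1-\rho\,G_e^*(\Phi(s))}{1-\rho}.
\]
Now $G_e^*(\Phi(s))$ is the LST of a probability distribution. The law of $\sigma$ therefore has a convolution inverse which is a finite signed measure on $[0,\infty)$ of total mass one. Consequently, if $\phi$ is locally bounded, vanishes on $(-\infty,0)$ and satisfies $\E[\phi(t-\sigma)]\to\ell$, then $\phi(t)\to\ell$.

The first line of \eqref{eq:regen} now shows that $m_j(t)$ tends to the $j$th stationary moment. The second line gives $\Cov(Q(0),Q(t))\to0$. By \eqref{eq:flow} and Theorem~\ref{thm:GG1}, $\E[M(t)Q(t)]\to\sigma_\pi^2-\bb_e/2$. Since $\E[M(\sigma)m_1(t-\sigma)]\to0$, the third line shows that $r(t)$ has the same limit.

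For a general initial state, insert the limits of $m_1$, $m_2$ and $r$ into \eqref{eq:regen} by dominated convergence, and use \eqref{eq:flow}.
\end{proof}

The condition on $W(0)$ is automatic if $\Var(Q(0))<\infty$ and the initial customers have fresh service times drawn from $G$. The limits in Theorem~\ref{thm:init} have the form found in \cite[Propositions 7 and 8]{HKNT} under Assumptions 1--3 of that paper. The theorem proves all three assumptions.

\subsection{M/G/1 queue: Proof of Daley's conjecture}

Consider the stationary FCFS queue. It is classical that $G$ is exponential if the output is a Poisson process \cite{Finch}, or even a renewal process \cite{DFM}. Daley \cite{Daley75} showed that the variance curve alone singles out M/M/1 among GI/M/1 queues, and conjectured the same among M/G/1 queues. We prove a stronger, one-sided statement. Here $c^2=\infty$ is allowed.

\begin{theorem}\label{thm:Daley}
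In a stationary FCFS M/G/1 queue with $\rho<1$, each of the following conditions implies that $G$ is exponential:
\begin{itemize}
\item[(a)] $c^2\le1$ and $v(t)\ge\lambda t$ for all $t\ge0$;
\item[(b)] $c^2\ge1$ and $v(t)\le\lambda t$ for all $t\ge0$.
\end{itemize}
In particular, $v(t)=\lambda t$ for all $t\ge0$ if and only if $G$ is exponential.
\end{theorem}

For the rest of this section choose the time unit so that $\lambda=1$ and $g_1=\rho$. Let $b^*$ be the LST of $v(t)-t$. Daley's formula \cite{Daley75}, in the form used in \cite{HKNT}, is
\begin{equation}\label{eq:Daley}
b^*(s)=\frac2s\left(\frac{G^*(s)}{1-G^*(s)}\Big(1-\frac{s\,\Pi(\Gamma(s))}{\Phi(s)}\Big)-\frac1s\right),\qquad
\Pi(z)=\frac{(1-\rho)(1-z)G^*(1-z)}{G^*(1-z)-z}.
\end{equation}
Here $\Pi$ is the generating function of the stationary queue length. The formula needs only $\rho<1$.\footnote{Indeed, $v(t)=t+2\int_0^t(\E^0[D(u)]-u)\,du$, where $\E^0$ is the Palm expectation at a departure. Under $\E^0$, the probability of being busy has LST $1-s\Pi(\Gamma(s))/\Phi(s)$. Multiplying by $G^*/(1-G^*)$ gives the LST of $\E^0[D(t)]$.} Define
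\[
h(s):=\frac{1-G^*(s)}{s\,G^*(s)},\qquad f(s):=h(s)-\rho,\qquad s>0 .
\]
Then $G^*(s)=1/(1+sh(s))$, so $G$ is exponential if and only if $f\equiv0$. Also,
\begin{equation}\label{eq:k}
k:=\lim_{s\downarrow0}\frac{f(s)}s=g_1^2-\frac{g_2}2=\frac{\rho^2(1-c^2)}2\in[-\infty,\infty).
\end{equation}

To each $s>0$ we attach the quantities
\[
z:=\Gamma(s),\qquad u:=1-z,\qquad x:=\Phi(s)=s+u,\qquad w(s):=z\,\Pi(z).
\]
As $s$ runs over $(0,\infty)$, so does $x$. We have $z=G^*(x)$ and $0<u,s<x$. The function $w$ is decreasing, with values in $(0,1)$. The key step is to rewrite \eqref{eq:Daley} so that $f(x)$ is expressed through values of $f$ at smaller arguments, with positive coefficients.

\begin{lemma}\label{lem:fe}
Put $d(s):=\frac12s^2h(s)b^*(s)$. For every $s>0$ we have $d(s)\le1-h(s)$ and
\begin{equation}\label{eq:fe}
f(x)=f(u)+\frac{f(s)+d(s)}{w(s)} .
\end{equation}
\end{lemma}
\begin{proof}
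By \eqref{eq:Daley}, $d(s)=1-h(s)-s\Pi(z)/x$, which gives the inequality. From $z=G^*(x)$ we get $zh(x)=u/x$, so $s/x=1-zh(x)$. Substituting $1/G^*(u)=1+uh(u)$ in the formula for $\Pi$ gives $\Pi(z)(1-zh(u))=1-\rho$. Hence
\[
\frac{s\,\Pi(z)}x=1-\rho-w(s)\big(h(x)-h(u)\big).
\]
Thus $d(s)=w(s)(f(x)-f(u))-f(s)$, which is \eqref{eq:fe}.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $\phi$ be continuous on $(0,L]$ and positive near $0$. Suppose that $\phi(x)\ge\phi(u)+\alpha(s)\phi(s)$ whenever $x\le L$, where $\alpha(s)>0$. Then $\phi>0$ on $(0,L]$.
\end{lemma}
\begin{proof}
Otherwise $\phi$ has a smallest zero $x$. Then $\phi(u)$ and $\phi(s)$ are positive, which contradicts the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Daley}]
Put $F:=f$ in case (a), where $d\ge0$, and $F:=-f$ in case (b), where $d\le0$. In both cases \eqref{eq:fe} gives
\begin{equation}\label{eq:super}
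F(x)\ge F(u)+F(s)/w(s).
\end{equation}
By \eqref{eq:k}, $F(s)/s$ has a limit in $[0,\infty]$ as $s\downarrow0$. Also $F\le1$, because $h\le1-d\le1$ in case (a) and $h>0$ in case (b).

We claim that $F\ge0$. If $c^2\ne1$, then $F$ is positive near $0$ and Lemma~\ref{lem:pos} applies. Suppose then that $c^2=1$, so that $\Pi'(1)<\infty$, and fix $L$. By Jensen's inequality, $w(s)\ge z^{1+\Pi'(1)}$. For $x\le L$ we have $z=1-u\ge G^*(L)>0$. There is therefore a constant $M>0$ such that
\begin{equation}\label{eq:w}
1/w(s)\le e^{Mu}\qquad\text{for }x\le L .
\end{equation}
For such $x$, the function $\phi(x):=xe^{Mx}$ satisfies
\[
\phi(u)+\phi(s)/w(s)\le ue^{Mu}+se^{M(s+u)}\le\phi(x).
\]
So for each $\varepsilon>0$, the function $F+\varepsilon\phi$ satisfies \eqref{eq:super} for $x\le L$ and is positive near $0$. By Lemma~\ref{lem:pos} it is positive on $(0,L]$. Letting $\varepsilon\downarrow0$ proves the claim, since $L$ is arbitrary.

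We may now drop $F(u)$ from \eqref{eq:super}, obtaining $0\le F(s)\le w(s)F(\Phi(s))$. Since $\Phi(s)>s$, $w$ is decreasing and $F\le1$, iteration gives $F(s)\le w(s)^n$ for every $n$. Hence $F\equiv0$ and $G$ is exponential.

If $v(t)\equiv\lambda t$, then one of (a) and (b) holds. The converse is Burke's theorem.
\end{proof}

In particular, if $c^2=1$ and $G$ is not exponential, then $v(t)-\lambda t$ takes both signs. This applies to the example studied numerically in \cite[Section 3.2]{HKNT}.

\subsection{M/G/1 queue: Necessity of the third moment}

\begin{theorem}\label{thm:nec}
For a stationary FCFS M/G/1 queue with $\rho<1$, the following are equivalent: (i) $g_3<\infty$; (ii) $v(t)-\lambda t$ has a finite limit; (iii) $v(t)-\lambda t$ is bounded above.
\end{theorem}
\begin{proof}
In view of Theorem~\ref{thm:GG1}, it remains to show that (iii) implies (i). Under (iii), $b^*$ is bounded above. Since $u/s\to\rho/(1-\rho)$ and $w(s)\to1$ as $s\downarrow0$, the term $d(s)/w(s)$ is at most a constant times $us$ for small $s$.

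The same bound holds for $f(s)(1/w(s)-1)$. If $g_2=\infty$, this is because $f<0$ near $0$. If $g_2<\infty$, it follows from $f(s)=O(s)$ and \eqref{eq:w}, whose proof used only $g_2<\infty$. By \eqref{eq:fe}, there are thus $L,M'>0$ such that
\[
f(x)\le f(u)+f(s)+2M'us\qquad\text{for }x\le L .
\]

For any real $k'>k$, the function $\phi(x):=k'x+M'x^2-f(x)$ is positive near $0$ and satisfies $\phi(x)\ge\phi(u)+\phi(s)$ for $x\le L$. By Lemma~\ref{lem:pos}, $f(x)\le k'x+M'x^2$ on $(0,L]$. Let $k'\downarrow k$. We find that $k>-\infty$, so that $g_2<\infty$, and that $f(x)\le kx+M'x^2$. As $x\downarrow0$, this gives
\[
G^*(x)\ge\frac1{1+g_1x+kx^2+M'x^3}=1-g_1x+\frac{g_2}2x^2+O(x^3).
\]
Hence $x^{-3}\int(1-xy+x^2y^2/2-e^{-xy})\,G(dy)$ stays bounded. The integrand is non-negative, so $g_3<\infty$ by Fatou's lemma.
\end{proof}

\section{The Overloaded and the Critical M/G/1 Queue}\label{sec:unstable}

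In this section the policy is FCFS and $\rho\ge1$. We choose the time unit so that $\mu=1$, and then $\lambda=\rho$ and $g_2=1+c^2$. For general $\mu$, replace $t$ by $\mu t$ and $G$ by the law of $\mu$ times a service time. The initial customers have fresh service times drawn from $G$, and $P(z):=\E[z^{Q(0)}]$. We put
\[
a:=\frac{c^2-1}2,\qquad \bb_R:=\frac54g_2^2-\frac12g_2-\frac23g_3 .
\]
The constant $\bb_R$ is the intercept of the ordinary renewal process in \eqref{eq:ren}.

\subsection{M/G/1 queue: Transforms of the first two moments}

Expanding a transform at $s=0$ does not by itself give an expansion as $t\to\infty$. To control the remainders we use the Banach algebra method of renewal theory \cite{Essen,Rogozin}.

Let $\cA_k$ be the algebra of LSTs of measures $m$ on $[0,\infty)$ with $\int(1+t)^k|m|(dt)<\infty$. Write $\cA:=\cA_0$ and give it the total variation norm. Write $\phi_1\simeq\phi_2$ if $\phi_1-\phi_2$ belongs to $\cA$ and vanishes at $0$. We use three elementary facts.
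\begin{itemize}
\item If two right-continuous functions have LSTs $\phi_1\simeq\phi_2$, then their difference is $o(1)$ as $t\to\infty$.
\item A function $\phi$ belongs to $\cA_k$ if and only if $\phi,\phi',\dots,\phi^{(k)}$ all belong to $\cA$.
\item If $\phi\in\cA_{k+1}$, then $(\phi(s)-\phi(0))/s\in\cA_k$, with density $-m((t,\infty))$. Hence, for $\phi\in\cA_k$, the function $\phi(s)/s^k$ is $\simeq$-equivalent to its expansion at $0$ up to and including the constant term.
\end{itemize}
The next lemma is a standard part of the method. We include its short proof.

\begin{lemma}\label{lem:wiener}
Let $F$ be a spread-out distribution on $(0,\infty)$ with a finite moment of order $k+1$. Then $\varphi_F(s):=(1+s)(1-F^*(s))/s$ and $1/\varphi_F$ belong to $\cA_k$.
\end{lemma}
\begin{proof}
The function $\varphi_F$ is $1-F^*$ plus the transform of the density $1-F(t)$, so it lies in $\cA_k$. A character of $\cA$ either vanishes on the ideal of absolutely continuous measures, or is evaluation at a point $s$ with $\Re s\ge0$.

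A character of the first kind has modulus less than $1$ at $F^*$, because the singular part of some convolution power of $F$ has mass less than $1$. For the second kind, $\varphi_F(0)$ is the mean of $F$, and $F^*(s)\ne1$ for $s\ne0$. So no character vanishes at $\varphi_F$, and $1/\varphi_F\in\cA$ by Gelfand's theorem. Differentiating $k$ times shows that $1/\varphi_F\in\cA_k$.
\end{proof}

Suppose that $G$ is spread out and $g_3<\infty$. The lemma gives
\[
H(s):=\frac{G^*(s)}{1-G^*(s)}=\frac{1+s}{s\,\varphi_G(s)}-1=\frac1s+\Delta(s),\qquad\Delta\in\cA_1,
\]
with $\Delta(0)=a$ and $\Delta'(0)=g_2^2/4-g_3/6$. As before, $x$ stands for $\Phi(s)$. Define
\begin{equation}\label{eq:JK}
\chi(x):=\frac{1-\rho G^*(x)}{\psi'(x)},\qquad J:=\frac{P(G^*(x))}x,\qquad K:=\frac{P'(G^*(x))(1-\chi(x))}{\rho x}-\frac{P(G^*(x))\chi(x)}{x^2}.
\end{equation}
Let $Y(t):=t-D(t)$, so that $v(t)=\Var(Y(t))$, and let $L_j$ be the LST of $\E[Y(t)^j]$.

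\begin{lemma}\label{lem:L}
If $G$ is spread out and $g_3<\infty$, then there is $\Xi_0\in\cA$ such that
\begin{align}
L_1&=J-\Delta+\Delta\cdot sJ,\label{eq:L1}\\
L_2&\simeq\frac{c^2}s+\bb_R+a^2-(1+4a)J-2K-\Xi_0\cdot sJ-2\Delta\cdot sK.\label{eq:L2}
\end{align}
\end{lemma}
\begin{proof}
For $0<z\le1$ let $\Gamma(s,z):=\E[e^{-sB}z^\nu;B<\infty]$. It satisfies $\Gamma=zG^*(s+\rho-\rho\Gamma)$. Summing over idle periods gives
\[
J(s,z):=\int_0^\infty e^{-st}\,\E[z^{D(t)};Q(t)=0]\,dt=\frac{P(\Gamma(s,z))}{s+\rho-\rho\Gamma(s,z)} .
\]
Thus $J(s,1)=J$. Evaluate this expression at $(s+\alpha,e^\alpha)$, for small $\alpha\le0$. Its denominator $x_\alpha$ solves $x_\alpha-\rho+\rho e^\alpha G^*(x_\alpha)=s+\alpha$. Since $\psi'(x)>0$, the derivative of $x_\alpha$ at $\alpha=0$ is $\chi(x)$, and that of $\Gamma$ is $(1-\chi(x))/\rho$. Hence $J(s+\alpha,e^\alpha)=J+\alpha K+o(\alpha)$.

Let $S_n$ be the time at which the $n$th service starts, and put $\Sigma:=\sum_{n\ge0}z^n\E[e^{-sS_{n+1}}]$. The server is idle with $D(t)=n$ from the $n$th departure (time $0$ if $n=0$) until $S_{n+1}$. Therefore $sJ(s,z)=1+zG^*(s)\Sigma-\Sigma$. The times at which the server is busy contribute $\Sigma\,(1-G^*(s))/s$ to the Laplace transform of $\E[z^{D(t)}]$. Eliminating $\Sigma$, we obtain
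\[
\int_0^\infty e^{-st}\,\E[z^{D(t)}]\,dt=\frac1s+\Big(\frac1s-J(s,z)\Big)\frac{(z-1)H(s)}{1-(z-1)H(s)} .
\]

At $(s+\alpha,e^\alpha)$ the left side is $\int_0^\infty e^{-st}\E[e^{-\alpha Y(t)}]\,dt$. We may expand it to second order as $\alpha\uparrow0$, since $Y(t)\le t$ and $\E[Y(t)^2]=O(1+t^2)$. Comparing coefficients gives
\[
L_1=\frac1s-(1-sJ)H,\qquad L_2=\frac2{s^2}+(1-sJ)\,\Xi-2\Big(\frac1s+sK\Big)H,
\]
where $\Xi:=H+2H'+2H^2$. Now substitute $H=1/s+\Delta$. The first identity becomes \eqref{eq:L1}. For the second, we have $\Xi=(1+4a)/s+\Xi_0$ with
\[
\Xi_0:=\Delta+2\Delta'+2\Delta^2+4(\Delta-a)/s\in\cA .
\]
The terms of $L_2$ that contain neither $J$ nor $K$ add up to $\Xi-2\Delta/s\simeq c^2/s+a+2a^2+4\Delta'(0)$. Since $a+a^2+4\Delta'(0)=\bb_R$, this proves \eqref{eq:L2}.
\end{proof}

\subsection{M/G/1 queue: The overloaded case}

For $\rho>1$, let $\eta:=\Phi(0)$ be the positive root of $\eta=\rho(1-G^*(\eta))$. Then $\zeta:=G^*(\eta)<1$ is the probability that a busy period ends. By strict convexity, $0<\psi'(\eta)<1$.

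\begin{theorem}\label{thm:over}
Let $\mu=1$ and $\rho>1$, and let $G$ be spread out with $g_3<\infty$. For any distribution of $Q(0)$, we have $v(t)=c^2t+\bb_\theta+o(1)$, where, with $\chi$ as in \eqref{eq:JK},
\[
\bb_\theta=\bb_R-\frac{c^2P(\zeta)}\eta+\frac{P(\zeta)\big(2\chi(\eta)-P(\zeta)\big)}{\eta^2}-\frac{2\big(1-\chi(\eta)\big)P'(\zeta)}{\rho\,\eta}.
\]
\end{theorem}
\begin{proof}
As a function of $s$, $e^{-wx}$ belongs to $\cA$ and has norm $e^{-w\eta}$. Integrating over $w$ shows that the functions
\[
1/x,\qquad G^*(x),\qquad 1-\psi'(x)=\rho\int we^{-wx}\,G(dw),\qquad s/x=1-\rho G_e^*(x)
\]
all belong to $\cA$. The second and third have norms $\zeta<1$ and $1-\psi'(\eta)<1$. Summing power series, we see that $P(G^*(x))$, $P'(G^*(x))$ and $\chi(x)$ belong to $\cA$ as well.

Every term of $J$ and $K$ contains a factor $1/x$. Hence $J$, $K$, $sJ$ and $sK$ belong to $\cA$, and the last two vanish at $s=0$. Let $J_0$ and $K_0$ be the values of $J$ and $K$ at $s=0$, that is, at $x=\eta$. Lemma~\ref{lem:L} gives
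\[
\E[Y(t)]\to J_0-a,\qquad \E[Y(t)^2]-c^2t\to\bb_R+a^2-(1+4a)J_0-2K_0 .
\]
Therefore $v(t)-c^2t\to\bb_R-c^2J_0-J_0^2-2K_0$, which is the stated constant.
\end{proof}

For the M/M/1 queue started empty we have $\eta=\rho-1$ and $\chi(\eta)=\bb_R=0$. This recovers the value $\bb_0=-\rho/(1-\rho)^2$ of \cite{AMNW}. The next result shows that some regularity of $G$ is needed, so that Conjecture 1 of \cite{HKNT} is false as stated.

\begin{proposition}\label{prop:MD1}
For every $\rho>1$, the variance curve of the M/D/1 queue started empty has no linear asymptote.
\end{proposition}
\begin{proof}
Let $I(t)$ be the idle time up to $t$, so that $D(t)=\lfloor t-I(t)\rfloor$. Almost surely, $I(t)$ eventually equals the total idle time $I$. This is a geometric sum of exponential idle periods, and so it is exponential with rate $\rho(1-\zeta)=\eta$. Here $\zeta=e^{-\eta}$. For $0\le u<1$ and integers $n\to\infty$, dominated convergence gives
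\[
v(n+u)\to\Var(\lceil I-u\rceil)=\frac{\zeta^u(1+\zeta-\zeta^u)}{(1-\zeta)^2}.
\]
This limit is finite and is not constant in $u$.
\end{proof}

\subsection{M/G/1 queue: The critical case}

Now let $\lambda=\mu=1$, and put $k_3:=g_3/(6g_2)$ and $k_4:=g_4/(12g_2)$.

\begin{theorem}\label{thm:crit}
Let $\lambda=\mu=1$, let $G$ be spread out with $g_4<\infty$, and let $\E[Q(0)^2]<\infty$. Then
\[
v(t)=g_2\Big(1-\frac2\pi\Big)t+\Big(\frac{g_3(1+g_2)}{3g_2^2}-g_2\Big)\sqrt{\frac{2g_2t}\pi}+\bb_\theta+o(1),
\]
where
\begin{align*}
\bb_\theta&=\bb_0+\Var(Q(0))+\Big(\frac{c^2}{g_2}-\frac2\pi\Big)\big(\E[Q(0)^2]+c^2\,\E[Q(0)]\big),\\
\bb_0&=\bb_R+a+c^2k_3-k_3^2+\frac{8k_3^2-2k_4}{g_2}-\frac2\pi\big(ag_2+k_4-3k_3^2\big).
\end{align*}
In particular, under these assumptions a linear asymptote exists if and only if $g_3(1+g_2)=3g_2^3$.
\end{theorem}

We first expand the mean idle time. Let $p_w(t)$ be the probability that the system is empty at time $t$, given initial workload $w$, and let $\iota(t):=\int_0^tp_0(u)\,du$. The LSTs of $p_w$ and $\iota$ are $(s/x)e^{-wx}$ and $1/x$ respectively. Write $y:=\sqrt{2g_2t/\pi}$, and note that
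\begin{equation}\label{eq:psi}
s=\psi(x)=\tfrac12g_2x^2\big(1-2k_3x+k_4x^2+o(x^2)\big),\qquad x\to0 .
\end{equation}

\begin{lemma}\label{lem:idle}
Under the assumptions of Theorem~\ref{thm:crit},
\[
p_0(t)\sim\frac{g_2}{\pi y},\qquad \iota(t)=y-k_3+\frac{k_4-3k_3^2}{\pi y}+o(1/y).
\]
If $\phi\in\cA$, then $(s/x)\phi(x)$ is the LST of a bounded right-continuous function equal to $(\phi(0)+o(1))\,p_0(t)$.
\end{lemma}
\begin{proof}
Let $X(t)$ be the work arriving in $(0,t]$. Tak\'acs' ballot formula \cite{Takacs} states that $tp_0(t)=\E[(t-X(t))^+]$. The variable $t-X(t)$ has mean zero and characteristic function $e^{t\psi(i\xi)}$, so
\[
tp_0(t)=\tfrac12\E|t-X(t)|=\frac{\sqrt t}\pi\int_0^\infty\frac{1-\Re\, e^{t\psi(i\xi/\sqrt t)}}{\xi^2}\,d\xi .
\]
As $\xi\to0$ we have $\Re\psi(i\xi)=-g_2\xi^2/2+g_4\xi^4/24+o(\xi^4)$ and $\Im\psi(i\xi)\sim g_3\xi^3/6$. Hence, for fixed $\xi$ and $t\to\infty$,
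\[
\frac t{\xi^2}\Big(\Re\, e^{t\psi(i\xi/\sqrt t)}-e^{-g_2\xi^2/2}\Big)\to e^{-g_2\xi^2/2}\Big(\frac{g_4\xi^2}{24}-\frac{g_3^2\xi^4}{72}\Big).
\]
Since $G$ is spread out, $\Re\psi(i\xi)\le-\varepsilon\min(\xi^2,1)$ for some $\varepsilon>0$. For $\xi\le\sqrt t$, the left side is therefore dominated by a multiple of $(\xi^2+\xi^4)e^{-\varepsilon\xi^2}$. Its integral over $\xi>\sqrt t$ is exponentially small. Evaluating the Gaussian integrals gives
\[
tp_0(t)=\frac y2-\frac{k_4-3k_3^2}{2\pi y}+o(1/y).
\]
This proves the first assertion. Dividing by $t$ and integrating proves the second, apart from the value of the constant. That constant is the limit as $s\downarrow0$ of the LST of $\iota(t)-y$. This LST is $1/x-\sqrt{g_2/(2s)}$, which tends to $-k_3$ by \eqref{eq:psi}.

The workload is monotone in its initial value, so $p_w\le p_0$. Also $p_w(t)=\E[p_0(t-\sigma);\sigma\le t]$, where $\sigma<\infty$ is the time needed to empty the system. Fatou's lemma and the first assertion now give $p_w(t)/p_0(t)\to1$. If $\phi$ is the LST of $m$, then $(s/x)\phi(x)$ is the LST of $\int p_w(t)\,m(dw)$. The last assertion follows by dominated convergence.
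\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Put $q_j:=\E[Q(0)^j]$ and $w_2:=q_2+c^2q_1$. We first regard $x$ as the independent variable. The LST of the initial workload, $\omega(x):=P(G^*(x))$, belongs to $\cA_2$, and $P'(G^*(x))$ belongs to $\cA_1$. Their expansions are
\[
\omega(x)=1-q_1x+\tfrac12w_2x^2+o(x^2),\qquad P'(G^*(x))=q_1-(q_2-q_1)x+o(x).
\]
We have $\psi(x)=x(1-G_e^*(x))$ and $\psi'(x)=1-\tilde G^*(x)$, where $\tilde G(dt):=t\,G(dt)$. Both $G_e$ and $\tilde G$ are spread-out distributions with finite third moments. By Lemma~\ref{lem:wiener}, the functions $1/\varphi_{G_e}$ and $\chi=\varphi_G/\varphi_{\tilde G}$ belong to $\cA_2$. Direct expansion gives $\chi(x)=1/g_2+\chi_1x+\chi_2x^2+o(x^2)$, with
\[
\chi_1=\frac{3k_3}{g_2}-\frac12,\qquad \chi_2=\frac{9k_3^2-2k_4}{g_2}-\frac{k_3}2 .
\]

\emph{The second moment.} Note that $1/s=(x^{-2}+x^{-1})/\varphi_{G_e}(x)$, and that $\psi(x)/x$ and $\psi(x)/x^2$ belong to $\cA$. The third fact about $\cA_k$, together with \eqref{eq:JK} and \eqref{eq:psi}, yields
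\begin{gather*}
\frac1s\simeq\frac2{g_2}\Big(\frac1{x^2}+\frac{2k_3}x+4k_3^2-k_4\Big),\qquad J\simeq\frac1x-q_1,\qquad sJ\simeq0,\qquad sK\simeq-\frac12,\\
K\simeq-\frac1{g_2x^2}+\frac{q_1-\chi_1}x-\chi_2-\frac{2c^2(q_2-q_1)+w_2}{2g_2}.
\end{gather*}
These relations remain valid with $s$ as the independent variable. Indeed, $\Phi(0)=0$ and each $e^{-w\Phi(s)}$ is the LST of a probability distribution, so the substitution $x=\Phi(s)$ maps $\cA$ into $\cA$ and preserves values at $0$.

Insert the relations into \eqref{eq:L2}, using the first one to eliminate $1/x^2$. The result is $L_2\simeq g_2/s-C_1/x+C_2$, where
\begin{align*}
C_1&:=2g_2-2+2q_1-\frac{2k_3}{g_2},\\
C_2&:=\bb_R+a^2+a-k_3+(1+4a)q_1+\frac{10k_3^2-2k_4+2c^2(q_2-q_1)+w_2}{g_2}.
\end{align*}
Since $1/x$ is the LST of $\iota$, Lemma~\ref{lem:idle} gives
\begin{equation}\label{eq:EY2}
\E[Y(t)^2]=g_2t-C_1(y-k_3)+C_2+o(1).
\end{equation}

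\emph{The first moment.} This is needed up to $o(1/y)$. The function
\[
\omega_1(x):=\frac{\omega(x)-1+q_1x}{\psi(x)}=\frac{(\omega(x)-1+q_1x)(x^{-2}+x^{-1})}{\varphi_{G_e}(x)}
\]
belongs to $\cA$, and $\omega_1(0)=w_2/g_2$. Equation \eqref{eq:L1} can be written as
\[
L_1=\frac1x-q_1-\Delta(s)+\frac sx\,\omega_1(x)+\Delta(s)\,\frac sx\,\omega(x).
\]
Let $m$ be the measure with LST $\Delta$. Since $\Delta\in\cA_1$, we have $|m|((t/2,\infty))=o(1/t)$. Hence $m([0,t])=a+o(1/t)$. Splitting at $t/2$ also shows that the convolution of $m$ with a bounded function asymptotic to $p_0$ is $(a+o(1))p_0(t)$. By Lemma~\ref{lem:idle},
\begin{align}
\E[Y(t)]&=\iota(t)-q_1-a+(w_2/g_2+a)\,p_0(t)+o(1/y)\notag\\
&=y-(k_3+q_1+a)+\frac{w_2+ag_2+k_4-3k_3^2}{\pi y}+o(1/y).\label{eq:EY}
\end{align}

Subtracting the square of \eqref{eq:EY} from \eqref{eq:EY2}, we get
\begin{align*}
v(t)={}&g_2t-y^2+\big(2(k_3+q_1+a)-C_1\big)y\\
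&+C_1k_3+C_2-(k_3+q_1+a)^2-\frac2\pi\big(w_2+ag_2+k_4-3k_3^2\big)+o(1).
\end{align*}
The coefficient of $y$ is $2k_3(1+1/g_2)-g_2$, as stated. In the constant, the terms involving $q_1$, $q_2$ and $w_2$ add up to $q_2-q_1^2+(c^2/g_2-2/\pi)w_2$, and the others add up to $\bb_0$.
\end{proof}

\noindent We note three features of this expansion.
\begin{itemize}
\item For the M/M/1 queue started empty, $(g_2,g_3,g_4)=(2,6,24)$. The theorem gives $v(t)=2(1-2/\pi)t-\sqrt{t/\pi}+(\pi-2)/(4\pi)+o(1)$, in agreement with \cite[Theorem 5.2]{AMNW}.
\item The $\sqrt t$ term does not depend on the initial queue length, and it can have either sign.
\item For log-normal service times with mean $1$ and variance $1$, $(g_2,g_3,g_4)=(2,8,64)$ and the $\sqrt t$ term vanishes. The queue started empty then has
\[
v(t)=2\Big(1-\frac2\pi\Big)t-2-\frac8{3\pi}+o(1).
\]
This disproves the conjecture in \cite[Section 4]{HKNT} that there is no y-intercept at $\rho=1$.
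\end{itemize}

\section{Conclusion}\label{sec:conc}

For stationary queues, comparing the output with the input cycle by cycle reduces the existence of the y-intercept to Blackwell's theorem. Daley's conjecture follows from a positivity property of his own transform. When $\rho\ge1$, the fine structure of $G$ matters, and we have had to assume that it is spread out.

Several questions remain. We proved that the third moment is necessary only for the stationary FCFS queue with Poisson arrivals. For $\rho>1$, we do not know which non-lattice service distributions that are not spread out give a linear asymptote. Finally, Theorems~\ref{thm:over} and \ref{thm:crit} rely on M/G/1 transforms, and their GI/G/1 analogues are not treated here.

\end{document}
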